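# The Price of Averaging: Boosting with Nearly Optimal Base Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oza's AveBoost2 [12] trains each base model on the running average of a sequence of distributions. Its training error bound falls only polynomially in the number $T$ of base models, while AdaBoost's falls exponentially. We ask how much of this loss is forced by averaging, allowing any sequence of distributions and any rule for combining the models. We consider two-class problems in which, for every distribution, some base model has error at most $\epsilon=(1-\gamma)/2$, and the base learner returns a model whose error is within $\delta$ of the best. For $\gamma\le 1/4$ and $0<\delta<\sqrt{\epsilon/2}-\epsilon$, we show that the best worst-case training error is $(1+4\delta T)^{-\gamma^2/(8\delta)}$, up to a factor $1+O(\gamma)$ in the exponent and lower-order terms. For every fixed $\epsilon<1/2$ and $\delta$ in this range, our upper and lower bounds on the exponent of $T$ differ by a factor of at most 1.21. The lower bound uses base models whose mistakes follow a Markov chain. The upper bound comes from an algorithm that is given $\epsilon$ and $\delta$ and keeps two averages. When $\delta=0$, this algorithm attains AdaBoost's exponential rate, whereas the worst-case error of AveBoost2 remains polynomial.

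## 1 Introduction

AdaBoost [5] builds an ensemble by calling a base model learning algorithm on a sequence of distributions over the training set. If every base model has weighted error at most $(1-\gamma)/2$, then $T$ models give training error at most $\exp(-\gamma^2T/2)$. For small $\gamma$, this is essentially the best possible with a general weak learner [4].

Large changes in the weights can make AdaBoost concentrate on noisy examples. Oza [11, 12] therefore proposed giving the base learner the running average of all the distributions computed so far. For one such algorithm, AveBoost2, he proved a training error bound of order $T^{-\gamma^2/(1-\gamma^2)}$, and he attributed the slower rate to the regularizing effect of averaging. A slowdown is natural to expect. The average moves by only $O(1/t)$ in round $t$, so the learner can keep returning nearly the same model.

How long it can do so depends on how carefully it optimizes. We measure this by its *slack* $\delta$, the amount by which its weighted error may exceed the smallest error in its model class. Exhaustive search over decision stumps has $\delta=0$. A search that stops early, or that runs on a resample of the weighted training set, generally has $\delta>0$. A slack much smaller than $\gamma$ has almost no effect on AdaBoost's bound.

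In this paper, we show that the slack determines the price of averaging. For small $\gamma$, and slack up to about $\gamma/4$, round $t$ of the best averaging algorithm is worth

$$\frac{1}{1+4\delta t}$$

rounds of AdaBoost, to leading order. The optimal exponent of $T$ is therefore about $\gamma^2/(8\delta)$, compared with about $\gamma^2$ in Oza's bound. The lower bound covers randomized algorithms and arbitrary functions of the base models' predictions. The upper bound is attained by a weighted vote. It uses the assumption on the slack, which Oza's bound does not need.

Our algorithm builds on ideas from convex optimization. Nesterov and Shikhman [10] and Cutkosky [1] evaluate subgradients at a running average of the iterates, and Defazio et al. [2] evaluate them between the average and the current iterate. For $\delta=0$, an exponential rate can be obtained from these methods. Their analysis, like our Lemma 2, is related to the be-the-leader argument [7]. The accumulation of oracle errors in fast methods is also familiar [3]. Our contribution is the sharp dependence on the slack when the queries must form a running average.

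Our lower bound borrows a device from lower bounds for parallel boosting [8, 9], in which random models are arranged in levels and the learner answers from the first adequate level. We correlate the levels through a Markov chain, which gives the matching constant.

In Section 2, we review AveBoost2 and define averaging boosters. In Section 3, we describe our algorithm. We state the bounds in Section 4 and prove them in Section 5. Section 6 gives conclusions and open questions.

## 2 AveBoost2 and Averaging Boosters

The training set is $\{(x_1,y_1),\dots,(x_m,y_m)\}$, with labels in $\{-1,+1\}$. The *mistake vector* $\ell(h)\in\{0,1\}^m$ of a model $h$ has a 1 in position $i$ when $h(x_i)\ne y_i$. The error of $h$ under a distribution $\mathbf d$ is then $\mathbf d\cdot\ell(h)$. We write $\ell_t=\ell(h_t)$.

> Set $d_{1,i}=1/m$ for all $i$.
> For $t=1,2,\dots,T$:
> - Obtain $h_t=L_b(\mathbf d_t)$.
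> - Choose any distribution $\mathbf c_t$ on the training set.
> - Set $\mathbf d_{t+1}=(t\,\mathbf d_t+\mathbf c_t)/(t+1)$.
>
> Choose any $F:\{-1,+1\}^T\to\{-1,+1\}$.
> **Output** $h_{fin}(x)=F(h_1(x),\dots,h_T(x))$.

**Fig. 1.** A general averaging booster with base learner $L_b$ and $T$ rounds.

Figure 1 shows what we call an *averaging booster*. Its choices may be random and may depend on the training set and all the models returned so far. It learns about the model class only through its calls to $L_b$. In effect, the only restriction on its distributions after the first is that no entry of $t\,\mathbf d_t$ decreases.

AveBoost2 is an averaging booster. It computes $\epsilon_t=\mathbf d_t\cdot\ell_t$ and uses AdaBoost's update for $\mathbf c_t$. That is, $c_{t,i}=d_{t,i}/(2\epsilon_t)$ on the mistakes of $h_t$, and $c_{t,i}=d_{t,i}/(2(1-\epsilon_t))$ elsewhere. Its output is a weighted vote with positive weights. If all $\epsilon_t<1/2$, then Theorem 1 of [12] bounds its training error by

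$$\prod_{t=1}^T\frac{t+1}{\sqrt{\left(t+\frac1{2\epsilon_t}\right)\left(t+\frac1{2(1-\epsilon_t)}\right)}}. \tag{1}$$

When every $\epsilon_t$ equals $(1-\gamma)/2$, this product has order $T^{-\gamma^2/(1-\gamma^2)}$.

## 3 TwoAve Algorithm

Figure 2 shows our algorithm, TwoAve. It has parameters $\nu>1$ and $0\le\sigma<1$, which determine

$$t_0=\lceil\nu\rceil,\qquad n_t=\nu+\sigma(t-\nu)\quad(t\ge t_0).$$

> Let $\mathbf d_1$ be uniform. For $t<t_0$, use $\mathbf c_t=\mathbf d_1$ and ignore $h_t$.
> Set $\mathbf p_{t_0}=\mathbf d_{t_0}=\mathbf d_1$.
> For $t=t_0,\dots,T$:
> - Obtain $h_t=L_b(\mathbf d_t)$ and compute $e_t=\mathbf p_t\cdot\ell_t$.
> - If $e_t=0$, stop and output $h_t$.
> - Set $c_{t,i}=p_{t,i}\,\ell_{t,i}/e_t$ for all $i$.
> - Set $\mathbf d_{t+1}=(t\,\mathbf d_t+\mathbf c_t)/(t+1)$.
> - Set $\mathbf p_{t+1}=((n_{t+1}-1)\,\mathbf p_t+\mathbf c_t)/n_{t+1}$.
> - Set $a_t=\ln\left(1+\frac{1}{(n_{t+1}-1)e_t}\right)$.
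>
> **Output** $h_{fin}(x)=\operatorname{sign}\sum_{t=t_0}^T a_th_t(x)$, breaking ties by a fixed rule.

**Fig. 2.** TwoAve algorithm.

TwoAve keeps two averages of the same sequence $\mathbf c_t$. The slow average $\mathbf d_t$ is passed to the base learner. The fast average $\mathbf p_t$ is used to evaluate the returned model and to set its vote. The new distribution $\mathbf c_t$ is the fast average conditioned on the latest mistakes. All entries of $\mathbf p_t$ stay positive, so the algorithm stops early only with a model that makes no training mistakes.

The learner never sees $\mathbf p_t$ directly, and an individual $e_t$ may exceed $1/2$. We will show that a nearly optimal learner must nevertheless make the $e_t$ small on average.

## 4 Theory

Throughout, $0<\epsilon<1/2$, and

$$\gamma=1-2\epsilon,\qquad \delta_0=\sqrt{\epsilon/2}-\epsilon .$$

For small $\gamma$, we have $\delta_0\approx\gamma/4$.

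**Definition 1.** *An $(\epsilon,\delta)$-instance consists of a training set, a class $H$ of models and a learner $L_b$ with values in $H$, such that every distribution $\mathbf d$ on the training set satisfies*

$$g(\mathbf d)\le\epsilon\quad\text{and}\quad \mathbf d\cdot\ell(L_b(\mathbf d))\le g(\mathbf d)+\delta,\qquad\text{where } g(\mathbf w)=\min_{h\in H}\mathbf w\cdot\ell(h).$$

**Definition 2.** *$Err(\epsilon,\delta,T)$ is the infimum, over averaging boosters with $T$ rounds, of the supremum of the expected training error over all $(\epsilon,\delta)$-instances.*

The booster may depend on $\epsilon$, $\delta$ and $T$. The sizes of the training set and of $H$ are unrestricted. Our main result is the following.

**Theorem 1.** *Let $0<\delta<\delta_0$.*

*(a) There is an absolute constant $K$ such that, for all $\gamma\le1/4$ and $T\ge1$,*

$$\left|\ln\frac1{Err(\epsilon,\delta,T)}-\Lambda\right|\le K\left(\gamma\Lambda+\sqrt\Lambda+1\right),\qquad\text{where }\Lambda=\frac{\gamma^2}{8\delta}\ln(1+4\delta T).$$

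*(b) For any fixed $\epsilon$ and $\delta$, as $T\to\infty$,*

$$T^{-\kappa_+-o(1)}\le Err(\epsilon,\delta,T)\le O(T^{-\kappa_-}),$$

*where*

$$\kappa_-=\frac{(1-\sqrt{2\epsilon})^2}{2\delta},\qquad \kappa_+=\frac{(1-\epsilon-\delta)\left(1-2\sqrt{\epsilon(1-\epsilon)}\right)}{2\delta}\le1.21\,\kappa_- .$$

Intuitively, averaging is nearly free while $T$ is much smaller than $1/\delta$, since $\Lambda\approx\gamma^2T/2$ in that range. Afterwards the error decays polynomially. For example, with $\epsilon=0.45$ and $\delta=0.001$, the best exponent lies between 1.31 and 1.38. The exponent in (1) at $\epsilon_t=0.45$ is about 0.01.

Theorem 1 follows from two explicit bounds. The first is for TwoAve.

**Theorem 2.** *Let $\nu>1$, $0\le\sigma<1$ and $\delta\ge0$, and put $\bar e_t=\epsilon+\delta t/n_t$. On every $(\epsilon,\delta)$-instance, the training error of TwoAve is at most*

$$2\prod_{t=t_0}^T\frac{n_{t+1}}{\sqrt{(n_{t+1}-1)(n_{t+1}-1+1/\bar e_t)}}.$$

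For $\delta=0$, take $\sigma=0$ and $\nu=1+1/\gamma$. Every factor then equals $2\sqrt{\epsilon(1-\epsilon)}$, which is exactly AdaBoost's factor [5].

The second bound applies to all averaging boosters.

**Theorem 3.** *Let $0<\delta<1/2$ and $T\ge1$. Put*

$$\mu_t=\frac{1}{1+\delta t/(1-\epsilon-\delta)},\qquad M=\sum_{t=0}^{T-1}\mu_t,$$

$$B_t=\sqrt{(1-\mu_t\epsilon)(1-\mu_t(1-\epsilon))}+\mu_t\sqrt{\epsilon(1-\epsilon)}.$$

*For every averaging booster with $T$ rounds, there is an $(\epsilon,\delta)$-instance on which its expected training error is at least*

$$\frac14\exp\left(-\gamma\sqrt{M/\epsilon^3}\right)\prod_{t=0}^{T-1}B_t .$$

*The learner in this instance is a deterministic function of the distribution it receives.*

Finally, the improvement over (1) requires a change of algorithm. AveBoost2 has a bounded exponent even when its learner is exact.

**Theorem 4.** *For each $\epsilon$ there is a $k$ such that, for every $T\ge2$, AveBoost2 with $T$ rounds has training error at least $T^{-k}$ on some $(\epsilon,0)$-instance.*

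## 5 Proofs

### 5.1 Proof of Theorem 2

We may assume that $T\ge t_0$ and that the algorithm does not stop early. Put $b=1-\sigma$. We first relate the two averages.

**Lemma 1.** *For $t_0\le t\le T+1$,*

$$t\,\mathbf d_t=\mathbf v_t+n_t\mathbf p_t,\qquad\text{where }\mathbf v_t=b\Big((t_0-\nu)\mathbf d_1+\sum_{q=t_0}^{t-1}\mathbf p_q\Big).$$

*Proof.* The identity holds at $t_0$ because $t_0-n_{t_0}=b(t_0-\nu)$. In round $t$, the left side increases by

$$\mathbf c_t=n_{t+1}\mathbf p_{t+1}-(n_{t+1}-1)\mathbf p_t=n_{t+1}\mathbf p_{t+1}-n_t\mathbf p_t+b\,\mathbf p_t .$$

The right side increases by the same amount. ∎

**Lemma 2.** *For $t_0\le t\le T$, we have $\sum_{q=t_0}^t(e_q-\bar e_q)\le\epsilon$.*

*Proof.* The function $g$ is concave and positively homogeneous, and $0\le g(\mathbf w)\le\epsilon\|\mathbf w\|_1$ for nonnegative $\mathbf w$. By Lemma 1 and the learner's guarantee,

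$$g(\mathbf v_q+n_q\mathbf p_q)\ge(\mathbf v_q+n_q\mathbf p_q)\cdot\ell_q-\delta q\ge g(\mathbf v_q)+n_qe_q-\delta q .$$

Since $0<b\le n_q$, the point $\mathbf v_{q+1}=\mathbf v_q+b\,\mathbf p_q$ lies between $\mathbf v_q$ and $\mathbf v_q+n_q\mathbf p_q$. Concavity gives

$$g(\mathbf v_{q+1})-g(\mathbf v_q)\ge b\,(e_q-\delta q/n_q).$$

We sum over $q$ and use $g(\mathbf v_{t_0})\ge0$ and $g(\mathbf v_{t+1})\le\epsilon b(t+1-\nu)$. This gives

$$\sum_{q=t_0}^t(e_q-\delta q/n_q)\le\epsilon(t+1-\nu).$$

Subtracting $\epsilon$ from each of the $t+1-t_0$ terms leaves at most $\epsilon(t_0-\nu)\le\epsilon$. ∎

Now define

$$\varphi_t(u)=\frac12\ln\frac{(n_{t+1}-1)(n_{t+1}-1+1/u)}{n_{t+1}^2}.$$

The update of the fast average can be written as

$$p_{t+1,i}=p_{t,i}\,(1-1/n_{t+1})\exp(a_t\ell_{t,i}).$$

If the vote is wrong or tied on example $i$, then $\sum_ta_t\ell_{t,i}\ge\frac12\sum_ta_t$. Such an example has $p_{T+1,i}\ge\frac1m\exp(\sum_t\varphi_t(e_t))$. Because $\mathbf p_{T+1}$ sums to 1, the training error is at most $\exp(-\sum_t\varphi_t(e_t))$.

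The derivative

$$\varphi_t'(u)=-\frac1{2u((n_{t+1}-1)u+1)}$$

increases with $u$, so $\varphi_t$ is convex. With $z_t=-\varphi_t'(\bar e_t)>0$, we have

$$\varphi_t(e_t)\ge\varphi_t(\bar e_t)-z_t(e_t-\bar e_t).$$

Both $n_t$ and $t/n_t$ are nondecreasing, so $z_t$ is nonincreasing. Summation by parts and Lemma 2 give

$$\sum_{t=t_0}^Tz_t(e_t-\bar e_t)\le z_{t_0}\epsilon\le\frac12 .$$

The training error is therefore at most $2\exp(-\sum_t\varphi_t(\bar e_t))$, as claimed. ∎

### 5.2 Proof of Theorem 3

We build a random instance in which successive models share as many mistakes as the slack permits. We then show that $T$ calls reveal essentially only $T$ of these models, and that no function of those models is very accurate.

**The mistakes.** Take $m$ distinct inputs with independent uniform labels, where $m$ will be chosen last. For each example $i$, draw a Markov chain $X_{1,i},\dots,X_{T,i}$, independently of the labels and the other chains. The variable $X_{1,i}$ is Bernoulli($\epsilon$). With probability $\mu_t$, the variable $X_{t+1,i}$ is a fresh Bernoulli($\epsilon$) draw. Otherwise it equals $X_{t,i}$. Let $f_t$ be the model with mistake vector $X_t$.

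For $1\le q<t$, put $\rho_{q,t}=\prod_{j=q}^{t-1}(1-\mu_j)$, and put $\rho_{0,t}=0$. For $q\ge1$,

$$E[X_{t,i}\mid X_1,\dots,X_q]=\epsilon+\rho_{q,t}(X_{q,i}-\epsilon). \tag{2}$$

The rates $\mu_t$ are chosen so that

$$(1-\epsilon)\sum_{q=0}^{t-1}\rho_{q,t}=\delta(t-1). \tag{3}$$

To check this, call the left side $A_t$. Then $A_1=0$ and $A_{t+1}=(1-\mu_t)(A_t+1-\epsilon)$. Since $1-\mu_t=\delta t/(1-\epsilon+\delta(t-1))$, equation (3) follows by induction.

**The class and the learner.** Let $\xi=\delta/(3T)$ and $J=\lceil1/\xi\rceil$. Choose a positive integer $N_T$ so large that

$$T!\,T^2(T+J)\exp\left(-\xi^2N_T/(2T)\right)\le1/8 . \tag{4}$$

For $t<T$, let $N_t=\lceil TN_{t+1}/\xi\rceil$. Put $\theta_t=T/N_t$. Then $N_k\theta_t\le\xi$ whenever $t<k\le T$.

The class $H$ is the union of $T+1$ levels.

- For $k\le T$, level $k$ contains all models obtained from $f_k$ by correcting at most $N_k$ mistakes.
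- Level $T+1$ contains $J$ models. Each example is misclassified by a uniformly random set of $\lfloor\epsilon J\rfloor$ of them, independently of everything else.

Under any distribution, the models in the last level have average error at most $\epsilon$. Hence $g(\mathbf d)\le\epsilon$. Each of their mistake vectors has independent entries with mean at least $\epsilon-\xi$.

Let $g_k(\mathbf d)$ be the smallest error in level $k$. The learner finds the first $k$ with $g_k(\mathbf d)\le g(\mathbf d)+\delta$ and returns a best model in that level. It breaks ties by a fixed order on mistake vectors. Every outcome of this construction is an $(\epsilon,\delta)$-instance.

**Lemma 3.** *With probability at least $7/8$, for every $t\le T$ the learner answers call $t$ from one of the first $t$ levels.*

*Proof.* Fix the labels and the booster's random choices. For each of the $T!$ sequences $(k_1,\dots,k_T)$ with $1\le k_t\le t$, consider a simulated run in which call $t$ is answered by the best model in level $k_t$. In such a run, $\mathbf c_q$ is a function of $X_1,\dots,X_q$. Writing $\mathbf c_0=\mathbf d_1$, we have $\mathbf d_t=\frac1t\sum_{q<t}\mathbf c_q$.

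Fix a simulated run and $0\le q<t\le T$. Let $\mathbf c_q^{(t)}$ be $\mathbf c_q$ with its entries larger than $\theta_t$ replaced by zero. Let $Y$ be one of $X_{t+1},\dots,X_T$, or the mistake vector of a model in the last level.

Given $X_1,\dots,X_q$, the variables $X_{t,i}-Y_i$ are independent over $i$ and lie in $[-1,1]$. Their conditional means are at most $(1-\epsilon)\rho_{q,t}+\xi$. For $q=0$ this is immediate. For $q\ge1$ it follows from (2), using $0\le\rho_{q,k}\le\rho_{q,t}$ when $Y=X_k$.

The entries of $\mathbf c_q^{(t)}$ sum to at most 1, and their squares sum to at most $\theta_t\le T/N_T$. By Hoeffding's inequality [6],

$$\mathbf c_q^{(t)}\cdot(X_t-Y)\le(1-\epsilon)\rho_{q,t}+2\xi \tag{5}$$

except with probability at most $\exp(-\xi^2N_T/(2T))$. By (4), with probability at least $7/8$, inequality (5) holds for all simulated runs and all $q$, $t$ and $Y$. Assume that it does.

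Put $\mathbf u=\frac1t\sum_{q<t}\mathbf c_q^{(t)}$. Equations (3) and (5) give

$$\mathbf u\cdot(X_t-Y)\le\delta-\delta/t+2\xi\le\delta-\xi .$$

The vectors $\mathbf u$ and $\mathbf d_t$ differ in at most $t/\theta_t\le N_t$ positions. Correcting $f_t$ in those positions shows that $g_t(\mathbf d_t)\le\mathbf u\cdot X_t$.

On the other hand, $\mathbf d_t\ge\mathbf u$ entrywise, and each entry of $\mathbf u$ is at most $\theta_t$. Correcting $N_k$ mistakes, for $t<k\le T$, therefore removes at most $\xi$ of the weight of $\mathbf u$. Thus every model in a level $k>t$ has error at least $\mathbf u\cdot Y-\xi$ for the corresponding $Y$. We conclude that

$$g_t(\mathbf d_t)\le g_k(\mathbf d_t)+\delta\qquad\text{for all }k>t .$$

So either one of the first $t$ levels contains an optimal model, or level $t$ is within $\delta$ of optimal. In both cases the learner answers $\mathbf d_t$ from a level at most $t$. By induction on $t$, the real run coincides with one of the simulated runs. ∎

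**Reduction to testing.** Let $P$ be the law of one example's chain on $\{0,1\}^T$. Let $\bar\omega$ denote the bitwise complement of $\omega$, and put

$$R=\frac12\sum_\omega\min\{P(\omega),P(\bar\omega)\}>0.$$

On the event of Lemma 3, each returned model agrees with one of $f_1,\dots,f_T$ on all but $N_1$ examples. Outside a set of at most $TN_1$ examples, $h_{fin}$ is therefore a function of $f_1,\dots,f_T$.

These models make the same predictions on examples with label $+1$ and chain $\omega$ as on examples with label $-1$ and chain $\bar\omega$. Any function of them must misclassify one of these two groups entirely. As $m\to\infty$, the fractions of the training set in the two groups converge in probability to $P(\omega)/2$ and $P(\bar\omega)/2$. Also, $TN_1/m\to0$.

For large $m$, the training error is thus at least $2R/3$ with probability at least $3/4$. Its expectation is at least $R/2$, and the same holds for some fixed instance. The next lemma completes the proof of Theorem 3.

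**Lemma 4.** $R\ge\frac12\exp\left(-\gamma\sqrt{M/\epsilon^3}\right)\prod_{t=0}^{T-1}B_t$.

*Proof.* Consider the measure $\sqrt{P(\omega)P(\bar\omega)}$. It factors along the chain. Each initial state has weight $\sqrt{\epsilon(1-\epsilon)}=B_0/2$. From either state at time $t$, staying has weight $\sqrt{(1-\mu_t\epsilon)(1-\mu_t(1-\epsilon))}$, and switching has weight $\mu_t\sqrt{\epsilon(1-\epsilon)}$. The total mass is therefore $B=\prod_{t=0}^{T-1}B_t$.

Let $Q$ be the normalized measure, and put $L(\omega)=\ln(P(\omega)/P(\bar\omega))$. By Jensen's inequality,

$$R=\frac B2\,E_Q\exp(-|L|/2)\ge\frac B2\exp(-E_Q|L|/2).$$

It remains to show that $E_Q|L|\le2\gamma\sqrt{M/\epsilon^3}$.

Under $Q$, the signs $s_t=1-2\omega_t$ form a symmetric Markov chain. The switching weight is at most the staying weight, and $B_t\le1$. Hence the switching probability lies between $\epsilon\mu_t$ and $1/2$. It follows that

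$$0\le E_Q[s_ts_k]\le\prod_{j=t}^{k-1}(1-2\epsilon\mu_j)\qquad(t\le k). \tag{6}$$

Put

$$w_t=\ln\frac{1-\mu_t\epsilon}{1-\mu_t(1-\epsilon)},\qquad\text{so that}\quad 0\le w_t\le\frac{\gamma\mu_t}{\epsilon}.$$

The initial state contributes $w_0s_1$ to $L$. Staying at time $t$ contributes $w_ts_t$, and switching contributes $w_0(s_{t+1}-s_t)/2$. The switching terms telescope, giving

$$L=w_0\frac{s_1+s_T}2+S,\qquad S=\sum_{t=1}^{T-1}w_t\frac{s_t+s_{t+1}}2 .$$

Another telescoping sum gives $\sum_{k>t}2\epsilon\mu_k\prod_{j=t+1}^{k-1}(1-2\epsilon\mu_j)\le1$. Together with (6), this yields

$$E_QS^2\le\sum_tw_t\Big(w_t+2\sum_{k>t}w_k\prod_{j=t+1}^{k-1}(1-2\epsilon\mu_j)\Big)\le\frac{\gamma M}{\epsilon}\Big(\frac\gamma\epsilon+\frac\gamma{\epsilon^2}\Big)\le\frac{3\gamma^2M}{2\epsilon^3}.$$

Since $M\ge1$ and $\epsilon<1/2$,

$$E_Q|L|\le\frac\gamma\epsilon+\sqrt{E_QS^2}\le\left(\sqrt{1/2}+\sqrt{3/2}\right)\gamma\sqrt{M/\epsilon^3}\le2\gamma\sqrt{M/\epsilon^3}.\qquad∎$$

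### 5.3 Proof of Theorem 1

Run TwoAve with $\nu=1+1/\gamma$ and $\sigma=\delta/\delta_0$. Since $n_t\ge\sigma t$, we have $\epsilon\le\bar e_t\le\sqrt{\epsilon/2}<1/2$.

**Part (a).** All implied constants in this part are absolute. Put

$$T_\delta=\sum_{t=0}^{T-1}\frac1{1+4\delta t}.$$

Comparison with an integral gives $\gamma^2T_\delta/2=\Lambda+O(1)$.

We first estimate the bound in Theorem 2. For $t\ge t_0$, write

$$\tau=t-\nu,\qquad \lambda=\frac1{1+4\delta\tau},\qquad \eta=\frac1{n_{t+1}},\qquad r=1-2\bar e_t=\gamma-\frac{2\delta(\tau+\nu)}{n_t}.$$

We have $\gamma/(4\delta_0)=(1+\sqrt{1-\gamma})/(2\sqrt{1-\gamma})\in[1,1+\gamma]$. Consequently both $1/n_t$ and $\eta$ equal $\gamma\lambda(1+O(\gamma))$. Also, $0\le r\le\gamma$ and $1/\bar e_t\ge2(1+r)$. Hence

$$
\begin{aligned}
\varphi_t(\bar e_t)&\ge\tfrac12\ln\left(1-\eta^2+2\eta r(1-\eta)\right)\\
&=\eta r-\eta^2/2+O(\gamma^3\lambda)\\
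&=\gamma^2\left(\lambda-2\delta\tau\lambda^2-\lambda^2/2\right)+O(\gamma^3\lambda+\gamma\delta\lambda^2)\\
&=\gamma^2\lambda/2+O(\gamma^3\lambda+\gamma\delta\lambda^2).
\end{aligned}
$$

Over $t_0\le t\le T$, the sum of the $\lambda$ lies between $T_\delta-\nu$ and $T_\delta$, and the sum of the $\delta\lambda^2$ is $O(1)$. Since $\gamma^2\nu=O(1)$, Theorem 2 gives

$$\ln(1/Err)\ge\Lambda-O(\gamma\Lambda+1).$$

We next estimate the bound in Theorem 3. Put

$$\pi_t=\frac{\mu_t}{2-\mu_t}=\frac1{1+2\delta t/(1-\epsilon-\delta)}\le\frac{1+\gamma}{1+4\delta t}.$$

Using $(1-\mu_t/2)\pi_t^2+\mu_t/2=\pi_t$, we obtain

$$B_t=\left(1-\frac{\mu_t}2\right)\sqrt{1-\gamma^2\pi_t^2}+\frac{\mu_t}2\sqrt{1-\gamma^2}=1-(1+O(\gamma^2))\frac{\gamma^2\pi_t}2 .$$

Moreover, $\mu_t\le2\pi_t$, so $M=O(T_\delta)$. Since $\epsilon\ge3/8$, Theorem 3 gives

$$\ln(1/Err)\le\Lambda+O(\gamma\Lambda+\sqrt\Lambda+1).$$

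**Part (b).** Implied constants may now depend on $\epsilon$ and $\delta$. We have $n_t=\sigma t+O(1)$ and $\bar e_t=\sqrt{\epsilon/2}+O(1/t)$. Therefore

$$\varphi_t(\bar e_t)=\frac{\sqrt{2/\epsilon}-2}{2\sigma t}+O(t^{-2})=\frac{\kappa_-}t+O(t^{-2}).$$

Theorem 2 gives the upper bound.

Similarly, $\mu_t=(1-\epsilon-\delta)/(\delta t)+O(t^{-2})$, so

$$B_t=1-\mu_t\left(\tfrac12-\sqrt{\epsilon(1-\epsilon)}\right)+O(\mu_t^2)=1-\frac{\kappa_+}t+O(t^{-2}).$$

As $M=O(\ln T)$, Theorem 3 gives the lower bound.

To compare the exponents, put $u=\sqrt\epsilon$. Then

$$\sqrt{\frac{\kappa_+}{\kappa_-}}\le\frac{\sqrt{1-\epsilon}\,(\sqrt{1-\epsilon}-\sqrt\epsilon)}{1-\sqrt{2\epsilon}}=\frac{1+\sqrt2\,u}{1+u/\sqrt{1-u^2}}\le\frac{1+\sqrt2\,u}{1+u+u^3/2}.$$

The last ratio is at most 1.1 exactly when $0.1-(\sqrt2-1.1)u+0.55u^3\ge0$. On $u\ge0$, this cubic is smallest at $u=\sqrt{(\sqrt2-1.1)/1.65}$, where it exceeds 0.008. Thus $\kappa_+\le1.21\,\kappa_-$. ∎

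### 5.4 Proof of Theorem 4

Let $n=\lceil2/\epsilon\rceil$ and $C=(n+1)^2$. The training set consists of $n$ groups of equal size and one special example, with $CT^C<m\le CT^C+n$. The class contains all models of two kinds. A model of the first kind is wrong exactly on one group and the special example. A model of the second kind is wrong exactly on two groups. The two lightest groups always have total weight at most $2/n\le\epsilon$, so an exact learner makes this an $(\epsilon,0)$-instance.

We show by induction that, in each round $t\le T$, the group weights are within a factor $n+1$ of each other and the special example has weight at most $t^C/m$. Both statements hold at $t=1$.

Suppose they hold in round $t$. The special example has weight below $1/C$, so the heaviest group has weight at least $1/(n+1)$, and every group has weight at least $1/C$. The learner therefore returns a model of the first kind that is wrong on a lightest group, and $1/C\le\epsilon_t<1/2$.

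The entries of $t\,\mathbf d_t$ never decrease, and each group starts with weight at least $1/(2n)$. Hence $t\epsilon_t\ge1/(2n)$. Relative to the other groups, the chosen group's weight is multiplied by

$$\frac{1+1/(2t\epsilon_t)}{1+1/(2t(1-\epsilon_t))}\in[1,n+1].$$

Since this group was lightest, the first statement is preserved. The special example's weight is multiplied by

$$\frac{t+1/(2\epsilon_t)}{t+1}\le1+\frac Ct\le\left(1+\frac1t\right)^C,$$

which preserves the second statement.

All $T$ models thus misclassify the special example, and so does their vote. The training error is at least $1/m\ge T^{-k}$ for a suitable $k$ depending only on $\epsilon$. ∎

## 6 Conclusions

We studied how far the training error bound of AveBoost2 can be improved while keeping its running average, given a base learner with slack $\delta$. With an exact learner, AdaBoost's exponential rate is attainable. For $0<\delta<\delta_0$, the worst-case error eventually decays only polynomially, and for small $\gamma$ the best exponent is $(1+O(\gamma))\gamma^2/(8\delta)$. In particular, error of order $1/T$ requires a slack of order $\gamma^2$ or less, although AdaBoost tolerates a slack of order $\gamma$.

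Several questions remain. We have not determined the exact exponent for fixed $\epsilon$, and our lower bound requires $\delta>0$. TwoAve uses $\epsilon$ and $\delta$ to set its parameters, and we do not know whether an algorithm can adapt to both without loss. Finally, our results concern training error. It would be useful to learn how the second average affects test error on the noisy data for which AveBoost2 was designed.
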